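# Local Minimax Regret of Sequential User-Centric Selection, up to Logarithmic Factors and Burn-in Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xie (2022) introduced a multi-play bandit model in which $K$ plays pay known movement costs to share $M$ arms, whose IID resources are revealed after each time slot. They also gave a learning algorithm for it, `OnLinActPrf`. This paper asks how hard an individual instance $\nu$ is at a given horizon $T$. There are two challenges: *(1) the difficulty depends on all $M^K$ action profiles, and the smallest gap does not determine it; (2) arms compete for plays, so lower bounds for single arms cannot simply be added.* We define an explicit complexity $\Lambda_T(\nu)$. For positive means and sub-Gaussian rewards, we prove that `OnLinActPrf` has regret $O(\Lambda_T(\nu)\ln^2(MKT))$ plus a burn-in term, which is $\widetilde O(MK)$ for bounded means, noise and finite costs. If $\Lambda_T(\nu)$ exceeds a burn-in threshold, we prove a lower bound that matches up to polylogarithmic factors. It holds for every algorithm, at some horizon at most $T$, on a small neighborhood of $\nu$ with Gaussian rewards. As an application, if resources have non-decreasing hazard rates and the parameters are bounded, the regret is $\widetilde O(\sqrt{MKT}+MK)$, whereas $K\sqrt T$ is unavoidable in general, up to logarithms.

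## Introduction

In the multi-play multi-armed bandit (MP-MAB) of Anantharam, Varaiya, and Walrand (1987), a decision maker pulls several distinct arms in each time slot. Chen and Xie (2022) adapted this model to edge computing and ridesharing. In their version, plays may share an arm, an arm serves a random number of plays, and each play has its own cost for each arm. They solve the offline problem by a matching algorithm, `OffOptActPrf`. Their main learning result is that `OnLinActPrf`, which calls this algorithm on estimated parameters, has sublinear regret.

The published bounds for such models are stated for the worst instance, or in terms of the smallest gap. Neither form tells us how hard a given system is.

**Example 1** *Take two arms, an even number $K$ of plays, no costs, unit reward variance and $T\ge K^2$. The reward means are $2$ and $1+T^{-1/2}$, and arm 2 always has $K$ units of resource. (1) **Bursty resource.** Arm 1 has $1$ or $K$ units, with equal probability. (2) **Spread resource.** The resource of arm 1 is uniform on $\{1,\dots,K\}$.*

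Both systems have the same size, noise and smallest gap $T^{-1/2}$. We will see that the first has complexity at least $(K-1)\sqrt T$, and the second at most $36\sqrt T$. This raises two questions. *Which quantity governs the regret of a given instance at a given horizon? Can one efficient algorithm attain it without knowing the instance?* Our contributions are:

- We define a complexity $\Lambda_T(\nu)$ and bound the regret of `OnLinActPrf` by $O(\Lambda_T(\nu)\ln^2(MKT))$ plus a burn-in term (Theorem 1). This holds for every cost matrix, every resource distribution, positive means and sub-Gaussian rewards. Ties are allowed.
- When $\Lambda_T(\nu)$ exceeds a burn-in threshold, we show that every algorithm has regret $\widetilde\Omega(\Lambda_T(\nu))$ on some Gaussian instance near $\nu$ (Theorem 2). Up to the burn-in term, `OnLinActPrf` attains this order on the whole neighborhood (Theorem 3). The main tool is a potential function that constructs a hard prior for an arbitrary cost matrix.
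- We derive worst-case and gap-dependent bounds, and a smaller bound for resources with non-decreasing hazard rates (Corollary 1).

We do not determine the logarithmic factors. The lower bound loses a large fixed power of the logarithm, which we have not optimized.

## Related Work

**Modeling perspective.** We use the model of Chen and Xie (2022). Wang, Xie, and Lui (2022) study shareable arms with deterministic unknown capacities. Xu et al. (2025) add a probing stage. Xie et al. (2026) add priorities among plays and reveal the resource of pulled arms only. We do not treat these extensions.

**Algorithmic perspective.** Chen and Xie defer their regret formula to a technical report, which we have not seen and do not use. The closest bounds we know are those of Xie et al. (2026). With equal priorities and constant reward scales, their upper bounds are $O(K\sqrt{MT\ln(KT)})$ and $O(MK^2\Delta_{\min}^{-1}\ln(KT))$, plus a burn-in term. Their lower bounds, $\Omega(\sigma\sqrt{MKT})$ and $\Omega(\sigma^2M\Delta_{\min}^{-1}\ln T)$, hold on specially constructed instances. Under the richer feedback of Chen and Xie, our bound replaces $K\sqrt M$ by $K+\sqrt{MK}$. If the optimal loads are unique, it also replaces $MK^2$ by $M+K$, at the price of one logarithm. Our lower bound applies around any instance above the burn-in threshold and keeps its cost matrix.

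For combinatorial semi-bandits, instance-optimal regret is understood as $T\to\infty$ (Combes et al. 2015; Cuvelier, Combes, and Gourdin 2021). Lattimore (2018) gives finite-horizon instance-wise bounds for one play, with sharper logarithms than ours. Wagenmaker and Foster (2023) study when the asymptotic rate is reached in general models.

Several ideas below are borrowed. Measuring an instance by the minimax risk of a neighborhood follows Donoho and Liu (1991) and Zhu et al. (2016). Our offline lemmas are forms of the classical exchange and substitutes properties of assignments (Shapley 1962; Murota 2003), and Kveton et al. (2014) used exchange arguments for matroid bandits. The upper bound uses self-bounding, as in Zimmert and Seldin (2021). Our prior interpolates between Assouad's hypercube (Yu 1997) and the single hidden arm of Auer et al. (2002). Levi, Perakis, and Uichanco (2015) showed that shape constraints on demand improve learning rates for the newsvendor.

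## System Model & Problem Formulation

### System Model

There are $M$ arms, $K$ plays and $T\ge2$ time slots. Write $L=\ln(2MKT)$. The letter $C$ denotes absolute constants that may change from line to line.

**Arm model.** In slot $t$, arm $m$ has $D_{t,m}\in[d_{\max}]$ units of resource. These variables are independent, and $D_{t,m}$ is distributed as a variable $D_m$ with mass function $(p_{m,d})_d$. Put $P_{m,j}=\mathbb P[D_m\ge j]$. Each unit that serves a play gives an independent reward from a fixed $\sigma$-sub-Gaussian distribution with mean $\mu_m>0$. The parameter $\sigma>0$ is known. Let $\mu_{\max}=\max_m\mu_m$.

**Play model.** Play $k$ pays a known cost $c_{k,m}\in[0,\infty]$ to pull arm $m$. Let $c_{\max}$ be the largest finite cost. Let $\mathcal A\subseteq[M]^K$ be the set of action profiles $a$ whose cost $c(a)=\sum_kc_{k,a_k}$ is finite. We assume that every arm is used by some profile in $\mathcal A$. The load $n_m(a)$ is the number of plays on arm $m$, and $\min\{n_m(a),D_{t,m}\}$ of them are served. After choosing $a_t$, the decision maker sees these rewards and all the $D_{t,m}$.

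### The Decision Problem

An instance $\nu$ consists of the reward distributions, the resource distributions and the costs. Define
$$s_m(a)=\sum_{j=1}^{n_m(a)}P_{m,j},\qquad U_\nu(a)=\sum_m\mu_ms_m(a)-c(a),\qquad \Delta_\nu(a)=\max_{a'}U_\nu(a')-U_\nu(a).$$
The regret is $R_T(\nu)=\sum_{t\le T}\mathbb E\,\Delta_\nu(a_t)$. We drop the subscript $\nu$ when it is clear. Fix any optimal profile $a^*$, and write $n_m^*=n_m(a^*)$ and $s_m^*=s_m(a^*)$. Our two burn-in quantities are
$$A=(K+M)\mu_{\max}+\sum_m\frac{\sigma^2}{\mu_m},\qquad B=MK(\sigma+\mu_{\max}+c_{\max}).$$

## The Offline Optimization Problem

### Comparing Two Action Profiles

All proofs are in the appendix.

**Lemma 1** *Let $a^\circ$ be optimal for some instance with costs $c$, and let $a\in\mathcal A$. There is a list of moves, each with a source $(m_i^-,j_i^-)$, a target $(m_i^+,j_i^+)$ and a cost $c_i\in\mathbb R$. The sources enumerate the pairs $(m,j)$ with $n_m(a)<j\le n_m(a^\circ)$. The targets enumerate those with $n_m(a^\circ)<j\le n_m(a)$. For any instance $\nu'$ with costs $c$, the values*
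$$v_i(\nu')=\mu'_{m_i^+}P'_{m_i^+,j_i^+}-\mu'_{m_i^-}P'_{m_i^-,j_i^-}-c_i$$
*satisfy*
$$U_{\nu'}(a)-U_{\nu'}(a^\circ)\le\sum_iv_i(\nu'),\qquad \sum_iv_i(\nu')^+\le\Delta_{\nu'}(a^\circ).\tag{1}$$
*For each $i$, some profile of cost $c(a^\circ)+c_i$ has the loads of $a^\circ$ with one unit shifted from arm $m_i^-$ to arm $m_i^+$.*

Lemma 1 splits a change of profile into moves that can be made independently. The value of each move depends on two arms only.

### Consequences for the Gaps

**Lemma 2** *Let $a^\circ$ be optimal for $\nu^\circ$. Let $\nu^{(m)}$ raise the mean of arm $m$ by $\delta_m\ge0$, and let $\nu'$ make all these increases together. Then $\Delta_{\nu'}(a^\circ)\le\sum_m\Delta_{\nu^{(m)}}(a^\circ)$.*

Lemma 2 limits what can be gained by discovering several good arms.

For the next lemma, put $r_m(a)=|n_m(a)-n_m^*|$. Put $\kappa_m(a)=\sum_j|n_m(a)-j|\,p_{m,j}$, where $j$ runs over the integers strictly between $n_m(a)$ and $n_m^*$. Let $\Delta_{\min}$ be the smallest gap of a profile whose loads differ from those of $a^*$.

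**Lemma 3** *Every profile satisfies $\Delta(a)\ge\sum_m\mu_m\kappa_m(a)$ and $\Delta(a)\ge\frac12\Delta_{\min}\sum_mr_m(a)$.*

## The Online Learning Problem

### The Complexity of an Instance

Switching from $a^*$ to $a$ changes the number of plays served at arm $m$ by
$$Y_m(a)=\min\{n_m(a),D_m\}-\min\{n_m^*,D_m\}.$$
This variable has constant sign, and $|Y_m(a)|\le r_m(a)$. Let $z_m(a)$ be its mean and $\omega_m(a)$ its standard deviation. For a distribution $\rho$ on $\mathcal A$, put $\Delta(\rho)=\mathbb E_{a\sim\rho}\Delta(a)$ and $x_m(\rho)=\mathbb E_{a\sim\rho}|z_m(a)|$. We identify a profile with its point mass.

Let $h_m(x)=x/\sqrt{s_m^*+x}$, with $h_m(0)=0$. This function is increasing and concave. Define
$$H_R(\rho)=\sigma\sum_mh_m(x_m(\rho)),\qquad H_D(\rho)=\mathbb E_{a\sim\rho}\sum_m\mu_m\omega_m(a),\qquad H=H_R+H_D.$$
The two parts measure the reward noise and the resource noise in a comparison of $\rho$ with $a^*$.

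**Definition 1** *The complexity of $\nu$ at horizon $T$ is*
$$\Lambda_T(\nu)=\max_\rho\ \min\Big\{H(\rho)\sqrt T,\ \frac{H(\rho)^2}{\Delta(\rho)}\Big\},$$
*where the second term is $+\infty$ if $\Delta(\rho)=0$.*

Write $\Lambda=\Lambda_T(\nu)$. Since $\sum_mr_m\le2K$ and $\omega_m\le r_m/2$, we have
$$H_R\le\sigma\sqrt{2MK}\le A,\qquad H_D\le\mu_{\max}K\le A.\tag{2}$$
The definition gives, for every $\rho$ and every real $t\in(0,T]$,
$$\sqrt t\,H(\rho)\le\max\big\{\Lambda,\sqrt{\Lambda t\Delta(\rho)}\big\}\le\Lambda+t\Delta(\rho)/2.\tag{3}$$
Conversely, by considering which of the two summands is larger,
$$\sqrt T H(\rho)\le\alpha+\sqrt{\alpha'T\Delta(\rho)}\ \text{ for all }\rho\quad\Longrightarrow\quad\Lambda\le\max\{2\alpha,4\alpha'\}.\tag{4}$$

### Online Learning Algorithm

We recall `OnLinActPrf`, with its default confidence parameter $\delta=1/T$. An arm with $N\ge1$ observed rewards, of average $\widehat\mu_m$, gets the index
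$$\bar\mu_m=\widehat\mu_m+\epsilon(N),\qquad\epsilon(N)=\frac{\sigma}{N}\sqrt{2(N+1)\ln(\sqrt{N+1}/\delta)}.$$
The algorithm runs `OffOptActPrf` on these indices and the empirical resource distributions. For non-negative indices, this returns an exact maximizer of the utility (Chen and Xie 2022, Lemmas 2, 3 and 5).

Unobserved arms have infinite index. We read this as follows: while such arms exist, the algorithm plays a profile in $\mathcal A$ that uses one of them. Since $D_m\ge1$, this lasts at most $M$ slots.

**Theorem 1** *For every instance with positive means and $\sigma$-sub-Gaussian rewards, and every $T\ge2$, `OnLinActPrf` satisfies*
$$R_T(\nu)\le C\min\Big\{L^2\Lambda_T(\nu),\ \sqrt{LT}\max_\rho H(\rho)\Big\}+CL^3B.$$

The algorithm never computes $\Lambda_T(\nu)$, and it solves one matching problem per slot.

### Learning Limits

No lower bound can hold for all algorithms at $\nu$ alone, because always playing $a^*$ has zero regret there. We therefore consider a neighborhood. Let $\ell=C_0L$, where $C_0$ is a sufficiently large absolute constant.

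**Definition 2** *For real $\tau\in[2,T]$ and $\lambda>0$, the set $\mathcal N(\nu,\tau,\lambda)$ contains the instances $\nu'$ that have the costs of $\nu$, have Gaussian rewards of variance $\sigma^2$, and satisfy the following for all $m,d,a$:*

- *(N1) $|\mu'_m-\mu_m|\le\mu_m/2$ and $|p'_{m,d}-p_{m,d}|\le p_{m,d}/2$;*
- *(N2) $\tau s_m^*(\mu'_m-\mu_m)^2\le\sigma^2$ and $\tau\chi^2(p'_m\|p_m)\le1$;*
- *(N3) $\Delta(a)/\ell-\lambda/\tau\le\Delta_{\nu'}(a)\le2\Delta(a)+2\lambda/\tau$.*

Condition (N2) keeps the change at each arm within the noise of $\tau$ slots of playing $a^*$. Condition (N3) preserves the gap of every profile up to a logarithmic factor and a resolution of order $\lambda/\tau$. In particular, playing $a^*$ for $\lfloor\tau\rfloor$ slots, without learning, has regret at most $2\lambda$ on this set.

**Theorem 2** *Suppose that $\Lambda=\Lambda_T(\nu)\ge\ell^9A$. Then there is $\tau\in[2,T]$ such that every algorithm, even one that is told $\nu$ and $\tau$, satisfies*
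$$\sup_{\nu'\in\mathcal N(\nu,\tau,\Lambda)}R_{\lfloor\tau\rfloor}(\nu')\ge\Lambda/\ell^{20}.$$

Regret does not decrease with time, so the same lower bound holds at time $T$.

**Theorem 3** *For every $\tau\in[2,T]$ and $\lambda>0$, `OnLinActPrf` with horizon $\lfloor\tau\rfloor$ satisfies*
$$\sup_{\nu'\in\mathcal N(\nu,\tau,\lambda)}R_{\lfloor\tau\rfloor}(\nu')\le C\ell^3\big(\Lambda+\sqrt{\Lambda\lambda}+B\big).$$

Theorems 2 and 3 identify $\Lambda$ as the level at which learning starts to pay, up to logarithms and burn-in. At $\lambda=\Lambda$, no algorithm improves on the bound $2\lambda$ by more than a polylogarithmic factor, and `OnLinActPrf` attains that order without knowing $\nu$. When $\lambda$ is much larger than $\Lambda+B$, `OnLinActPrf` does much better than $\lambda$.

## Case Studies

**Corollary 1** *Under the assumptions of Theorem 1, `OnLinActPrf` satisfies the following bounds, each up to an additive $CL^3B$.*

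1. *For every instance, $R_T\le C(\sigma\sqrt{MK}+\mu_{\max}K)\sqrt{LT}$.*
2. *If the optimal loads are unique, then $R_T\le CL^2(\sigma^2M+\mu_{\max}^2K)/\Delta_{\min}$.*
3. *If every hazard rate $p_{m,j}/P_{m,j}$ is non-decreasing on $\{j:P_{m,j}>0\}$, then $R_T\le CL^2(\sigma\sqrt{MK}+\mu_{\max}\min\{M,K\})\sqrt T$.*

**Impact of the resource distribution.** Part 3 covers all log-concave resource distributions. These include uniform and truncated Poisson distributions, and the triangular ones in the experiments of Chen and Xie. It needs no assumption on the gaps or on the structure of the costs. For constant reward scales its leading term is $\widetilde O(\sqrt{MKT})$, which gains a factor $\sqrt{K/M}$ over part 1 when $K\ge M$, up to logarithms.

**The two systems of Example 1.** In the bursty system the optimal loads are $(1,K-1)$. The profile with loads $(K,0)$ has $H_D=K-1$ and $\Delta=(K-1)/\sqrt T$. Hence $\Lambda\ge(K-1)\sqrt T$, and Theorem 2 gives regret $\widetilde\Omega(K\sqrt T)$ on a neighborhood for large $T$.

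In the spread system the optimal loads are $(K/2,K/2)$, so $H(\rho)\le3\,\mathbb E_\rho r_1$. Lemma 3 gives $\Delta\ge r_1(r_1-1)/K$, so $r_1\le1+\sqrt{K\Delta}$. By (4), $\Lambda\le\max\{6\sqrt T,36K\}\le36\sqrt T$. The regret of `OnLinActPrf` is therefore $\widetilde O(\sqrt T)$.

## Conclusion

The quantity $\Lambda_T(\nu)$ gives the local minimax regret of sequential user-centric selection, up to logarithmic factors and burn-in terms. The algorithm of Chen and Xie attains it without modification. The exact logarithms and the optimal burn-in remain open, as does the extension to priorities and to partial resource feedback.

## Appendix: Proofs

We draw the rewards of each arm in advance, as an IID sequence that is read in order.

### Proofs of Lemmas 1–3

**Lemma 1.** Form a directed multigraph on the arms, with an edge $a_k^\circ\to a_k$ for each play whose arm changes. Decompose it into cycles and into paths that run from arms losing load to arms gaining load. These use disjoint sets of plays, so any subset of them can be applied to $a^\circ$.

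The paths are the moves, and $c_i$ is the change in cost along path $i$. Assign sources and targets to the path endpoints in any order. Applying one path gives the last claim of the lemma.

A cycle preserves the loads, so its cost is non-negative by the optimality of $a^\circ$. This proves the first inequality in (1).

For the second, apply exactly the paths with $v_i(\nu')>0$. An arm that gains $q$ plays fills the first $q$ of its target positions. An arm that loses $q$ plays vacates the last $q$ of its source positions. Since $\mu'_mP'_{m,j}$ is non-increasing in $j$, the utility rises by at least $\sum_iv_i(\nu')^+$. ∎

**Lemma 2.** Apply Lemma 1 with $a$ optimal for $\nu'$. If move $i$ has target arm $m$, then $v_i(\nu')\le v_i(\nu^{(m)})$. Hence
$$\Delta_{\nu'}(a^\circ)\le\sum_m\ \sum_{i:\,m_i^+=m}v_i(\nu^{(m)})\le\sum_m\Delta_{\nu^{(m)}}(a^\circ).\qquad∎$$

**Lemma 3.** Take $a^\circ=a^*$. Applying one move from arm $m'$ to arm $m$ gives
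$$c_i\ge\Delta_{\min}+\mu_mP_{m,n_m^*+1}-\mu_{m'}P_{m',n_{m'}^*}.$$
Substitute this into $\Delta(a)\ge-\sum_iv_i(\nu)$. An arm that gains load contributes $\mu_m\sum_j(P_{m,n_m^*+1}-P_{m,j})$, summed over its targets. An arm that loses load contributes $\mu_m\sum_j(P_{m,j}-P_{m,n_m^*})$, summed over its sources. Both expressions equal $\mu_m\kappa_m(a)$. Each of the $\frac12\sum_mr_m(a)$ moves also contributes $\Delta_{\min}$. ∎

### Proof of Theorem 1

Let $N_{t,m}$ be the number of rewards seen from arm $m$ in the first $t$ slots, and let $S_{t,m}=\sum_{u\le t}s_m(a_u)$. Let $\widehat z_{t,m}(a)$ be the empirical mean of $Y_m(a)$ over the first $t-1$ slots. We use three events.

- **Rewards.** We have $|\widehat\mu_m-\mu_m|\le\epsilon(N)\le3\sigma\sqrt{L/N}$ for all arms and all $1\le N\le KT$. The first inequality fails for a given arm with probability at most $\delta$. This is the one-dimensional case of Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011).
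- **Resources.** We have $|\widehat z_{t,m}(a)-z_m(a)|\le C\big(\omega_m(a)\sqrt{L/t}+r_m(a)L/t\big)$ for all $m$, all $a$ and $2\le t\le T$. Only the load $n_m(a)$ matters here. Bernstein's inequality and a union bound give failure probability at most $1/T$.
- **Counts.** We have $N_{t,m}\ge S_{t,m}/2-KL$ for all $t,m$. The increments of $N_{t,m}$ lie in $[0,K]$, and $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp((S_{t,m}/2-N_{t,m})/K)$ is a supermartingale, and the failure probability is at most $Me^{-L}\le1/T$.

Every gap is at most $K(\mu_{\max}+c_{\max})$. The failure events and the first $M$ slots therefore cost at most $CB$. Assume from now on that all three events hold.

**One slot.** Let $t>M$, and evaluate $z_m,\widehat z_{t,m},\omega_m,r_m$ at $a_t$. The algorithm weakly prefers $a_t$ to $a^*$, so
$$\Delta(a_t)\le\sum_m\big[(\bar\mu_m-\mu_m)\widehat z_{t,m}+\mu_m(\widehat z_{t,m}-z_m)\big].$$
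Here $0\le\bar\mu_m-\mu_m\le6\sigma\sqrt{L/N_{t-1,m}}$. Also $\widehat z_{t,m}^{\,+}\le C(z_m^++r_mL/t)$, because $Y_m$ has constant sign and $\omega_m^2\le r_m|z_m|$.

The terms containing $r_m/t$ sum over all slots to at most $CK(\sigma+\mu_{\max})L^{5/2}$. For a fixed arm, the slots with $S_{t-1,m}<4KL$ have $\sum_tz_m(a_t)^+\le5KL$. Over all arms they contribute at most $C\sigma MKL^{3/2}$. In the other slots, $N_{t-1,m}\ge S_{t,m}/8$. Thus, for every $t\le T$,
$$\Delta(a_t)\le C\sqrt L\Big[\sigma\sum_m\frac{z_m(a_t)^+}{\sqrt{S_{t,m}}}+\frac{H_D(a_t)}{\sqrt t}\Big]+g_t,\tag{5}$$
where $0/0=0$, $g_t\ge0$ and $\sum_tg_t\le CL^3B$. For $t\le M$ we take $g_t=\Delta(a_t)$.

**One block.** Let $I_0=\{1\}$ and $I_i=(2^{i-1},2^i]\cap[T]$, and put $R^{(i)}=\sum_{t\in I_i}\Delta(a_t)$. For a non-empty block with $i\ge1$, let $T_i=|I_{i-1}\cup I_i|$. Let $\rho_i$ be the empirical distribution of the profiles played in these two blocks. Fix an arm and write $x=x_m(\rho_i)$. We claim that
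$$\sum_{t\in I_i}\frac{z_m(a_t)^+}{\sqrt{S_{t,m}}}\le6\sqrt{T_i}\,h_m(x).$$
Since $S_{t,m}\ge\sum_{u\le t}z_m(a_u)^+$, the left side is at most $2\sqrt{T_ix}$. This suffices if $x\ge s_m^*/6$. Otherwise, $|I_{i-1}|\ge T_i/3$ gives $S_{t,m}\ge T_is_m^*/3-T_ix\ge T_is_m^*/6$ for $t\in I_i$. The left side is then at most $x\sqrt{6T_i/s_m^*}$, which again suffices.

Also $t\ge T_i/2$ on $I_i$. So (5) gives
$$R^{(i)}\le C\sqrt{LT_i}\,H(\rho_i)+\sum_{t\in I_i}g_t.\tag{6}$$

**All blocks.** Summing (6) gives the bound with $\sqrt{LT}\max_\rho H(\rho)$. For the other bound, note that $T_i\Delta(\rho_i)=R^{(i-1)}+R^{(i)}$. By (3) and the AM–GM inequality, the first term of (6) is at most $CL\Lambda+(R^{(i-1)}+R^{(i)})/4$. Sum over the $O(L)$ blocks and rearrange. ∎

### Proof of Theorem 2

Take a maximizer $\rho$ in Definition 1. One of the two parts $H_\bullet\in\{H_R,H_D\}$ satisfies $H_\bullet(\rho)\ge H(\rho)/2$. With $t_1=\min\{T,H_\bullet(\rho)^2/(4\Delta(\rho)^2)\}$, we get
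$$\sqrt{t_1}\,H_\bullet(\rho)-t_1\Delta(\rho)\ge\tfrac12\sqrt{t_1}\,H_\bullet(\rho)\ge\Lambda/16.\tag{7}$$
By (2) and $\Lambda\ge\ell^9A$, we have $t_1\ge\ell^{16}$.

In each case we choose $\tau$, put $\gamma=\Lambda/\tau$, and construct Gaussian instances $\nu_\theta$ indexed by a cube $[-1,1]^{\mathcal K}$ with $\mathcal K\subseteq[M]$. Their utilities $U_\theta$ will be affine in $\theta$, with $U_0=U$, and will satisfy
$$|U_\theta(a)-U_\theta(a^*)+\Delta(a)|\le(1-1/\ell)\Delta(a)+\gamma\quad\text{for all }a.\tag{8}$$
Let $f(\theta)=\Delta_\theta(a^*)$. This function is convex and $f(0)=0$. Inequality (8) gives $0\le f\le\gamma$, and then (N3) with $\lambda=\Lambda$. If $\theta$ is random and $a_t$ is measurable with respect to a $\sigma$-field $\mathcal F$, then
$$\mathbb E\,\Delta_\theta(a_t)\ge\mathbb Ef(\theta)-\mathbb Ef(\bar\theta),\qquad\bar\theta=\mathbb E[\theta\mid\mathcal F].\tag{9}$$
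Indeed, the conditional expectation of $U_\theta(a_t)-U_\theta(a^*)$ is at most $f(\bar\theta)$. It suffices to bound the regret averaged over $\theta$.

#### Case 1: resource noise dominates

Here $H_\bullet=H_D$. Put $\tau=t_1$ and $\mathcal K=[M]$. By linearity, (7) holds for a single profile $a$. Evaluate $Y_m,z_m,\omega_m,r_m$ at this profile, and regard $Y_m$ as a function of the resource value $d$. Define
$$\psi_m(d)=\frac{Y_m(d)-z_m}{\sqrt\tau\,\omega_m+\ell^2r_m},\qquad p^\theta_{m,d}=p_{m,d}\big(1+\theta_m\psi_m(d)\big),$$
with $\psi_m=0$ if $r_m=0$. The means are unchanged.

Under $p_m$ we have $\mathbb E\psi_m=0$, $\mathbb E\psi_m^2\le1/\tau$ and $|\psi_m|\le\ell^{-2}$. This gives (N1) and (N2). By Cauchy–Schwarz, the left side of (8) at any profile $a'$ is at most $H_D(a')/\sqrt\tau$. So (8) follows from (3).

At the all-ones vector $\mathbf 1$,
$$U_{\mathbf 1}(a)-U_{\mathbf 1}(a^*)=\sum_{m:\,r_m>0}\frac{\mu_m\omega_m^2}{\sqrt\tau\,\omega_m+\ell^2r_m}-\Delta(a)\ge\frac{H_D(a)}{\sqrt\tau}-\frac{2\ell^2A}{\tau}-\Delta(a)\ge\frac\gamma{32}.$$
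Let $\theta$ consist of independent uniform signs, and apply Lemma 1 to $a^*$ and $a$. With probability $1/4$, both arms of move $i$ have sign $+1$, and then $v_i(\nu_\theta)=v_i(\nu_{\mathbf 1})$. Hence (1) gives $\mathbb Ef(\theta)\ge\gamma/128$.

Let $\tau'=\lfloor\tau/\ell^3\rfloor$. Let $\mathcal F$ be generated by the resources of the first $\tau'$ slots, all reward sequences and all internal randomness. The log-likelihood ratio of $\theta_m=1$ against $\theta_m=-1$ is
$$X_m=\sum_{t\le\tau'}2\operatorname{artanh}\psi_m(D_{t,m}).$$
Under either sign, each summand has absolute value at most $3\ell^{-2}$, mean at most $4/\tau$ in absolute value, and second moment at most $14/\tau$. By Bernstein's inequality, $\max_m|X_m|\le10/\ell$ with probability at least $1-2Me^{-\ell}$.

On that event $|\bar\theta_m|=|\tanh(X_m/2)|\le5/\ell$ for all $m$, and convexity gives $f(\bar\theta)\le5\gamma/\ell$. Thus $\mathbb Ef(\bar\theta)\le6\gamma/\ell$. By (9), the average regret in $\tau'$ slots is at least $\tau'\gamma/256\ge\Lambda/\ell^4$.

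#### Case 2: reward noise dominates

Here $H_\bullet=H_R$. The algorithm can now concentrate its samples on a few arms. If many arms are perturbed, it may quickly find a good one that absorbs all the plays. We must therefore choose both the size and the probability of each perturbation.

**Step 1: the sizes.** Let $(\tau,\rho)$ maximize
$$\sqrt t\,H_R(\rho)-t\Delta(\rho)-(20\Lambda/\ell)\ln t$$
over $t\in[1,T]$ and all distributions $\rho$. By (7), the maximum is at least $\Lambda/32$. At $t=1$ the objective is at most $A$, so $\tau>1$. The left derivative in $t$ is therefore non-negative, which gives
$$\tfrac12\sqrt\tau H_R(\rho)-\tau\Delta(\rho)\ge20\Lambda/\ell.\tag{10}$$
With (2), this implies $\tau\ge\ell^{16}$. With (3), it implies $\sqrt\tau H_R(\rho)\le2\Lambda$.

Write $x_m=x_m(\rho)$ and $b_m=s_m^*+x_m$. Put $\bar\varepsilon_m=\sigma h_m'(x_m)/\sqrt\tau$ if $x_m>0$, and $\bar\varepsilon_m=0$ otherwise. We have $h_m(x)/2\le xh_m'(x)\le h_m(x)$. Hence $\tau b_m\bar\varepsilon_m^2\le\sigma^2$ and $\sum_m\bar\varepsilon_mx_m\le2\gamma$. First-order optimality in $\rho$, together with (3) and (10), gives for every profile $a$
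$$\sum_m\bar\varepsilon_m|z_m(a)|-\Delta(a)\le\sum_m\bar\varepsilon_mx_m-\Delta(\rho)\in[20\gamma/\ell,\ \gamma].\tag{11}$$

Let $\mathcal K$ be the set of arms with
$$x_m\ge1/T,\qquad\bar\varepsilon_m\le\mu_m/2,\qquad\tau b_m\ge\ell^9(n_m^*+1).\tag{12}$$
When $x_m>0$, we have $\tau\bar\varepsilon_mx_m\le\min\{\sigma\sqrt{\tau x_m},\sigma^2/\bar\varepsilon_m\}$. Treating the three conditions in turn,
$$\sum_{m\notin\mathcal K}\tau\bar\varepsilon_mx_m\le\sigma M+2\sum_m\frac{\sigma^2}{\mu_m}+\sigma\ell^{9/2}\sqrt{M(K+M)}\le\ell^5A\le\frac\Lambda\ell.$$

For $m\in\mathcal K$, put $\varepsilon_m=(1-1/\ell)\bar\varepsilon_m$ and $\beta_m=\varepsilon_mx_m$. Write $\beta(S)=\sum_{m\in S}\beta_m$. Then
$$\beta(\mathcal K)\le2\gamma,\qquad\beta(\mathcal K)-\Delta(\rho)\ge16\gamma/\ell.\tag{13}$$
Let $\nu_\theta$ have means $\mu_m+\theta_m\varepsilon_m$ on $\mathcal K$, with all other means and all resources unchanged. Then (N1) and (N2) hold, and (11) gives (8). By (11) and (N3), for all $\theta$ and $a$,
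$$\sum_{m\in\mathcal K}\varepsilon_m|z_m(a)|\le\ell\Delta_\theta(a)+2\ell\gamma.\tag{14}$$

**Step 2: the probabilities.** For each profile $a$, take the moves from $a^*$ to $a$, and define
$$\underline f(\theta)=\mathbb E_{a\sim\rho}\sum_iv_i(\nu_\theta)^+.$$
By (1), $\underline f\le f$. The function $\underline f$ is $\beta_m$-Lipschitz in $\theta_m$.

For $\theta\in\{-1,0,1\}^{\mathcal K}$, let $Z(\theta)$ be its set of zero coordinates. Let $F(\theta)$ be the expectation of $\underline f$ when these coordinates are replaced by independent uniform signs. Then
$$f(\theta)-F(\theta)\ge-\beta(Z(\theta)),\qquad F(0)\ge4\gamma/\ell.\tag{15}$$
The first inequality follows from the Lipschitz bound. For the second, each move has its target arm raised and its source arm lowered with probability at least $1/4$, where arms outside $\mathcal K$ impose no condition. So $F(0)\ge\frac14(\beta(\mathcal K)-\Delta(\rho))$ by (1), and (13) applies.

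Let $\theta^{m\leftarrow y}$ denote $\theta$ with coordinate $m$ set to $y$, and define
$$Q_m(\theta)=f(\theta^{m\leftarrow1})-2f(\theta^{m\leftarrow0})+f(\theta^{m\leftarrow-1})\in[0,2K\varepsilon_m].$$
Let $\theta^0\in\{-1,0,1\}^{\mathcal K}$ minimize the potential
$$\Phi(\theta)=\ell^2\big(f(\theta)-F(\theta)\big)+\sum_{m\in Z(\theta)}\beta_m\Big[2+\ln\Big(1+\frac{Q_m(\theta)}{\beta_m}\Big)\Big].$$
Each bracket lies in $[0,\ell/8]$, because $x_m\ge1/T$. By (13) and (15), $\Phi(0)\le-3\ell\gamma$. By (15) again, $\beta(Z(\theta^0))\ge3\gamma/\ell$.

Let $a^0$ be optimal for $\nu_{\theta^0}$. Split $Z(\theta^0)$ into
$$J=\{m\in Z(\theta^0):|z_m(a^0)|\le\ell^3x_m\}$$
and the remainder $J'$. By (14), $\beta(J')\le2\gamma/\ell^2$. For $m\in J$, put
$$w_m=\frac{\beta_m}{\beta_m+Q_m(\theta^0)}.$$
For $u\in[0,1]$, obtain $\theta^u$ from $\theta^0$ by independently replacing each coordinate $m\in J$, with probability $uw_m$, by a uniform sign. Let $G(u)=\mathbb Ef(\theta^u)-f(\theta^0)$. Then
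$$G(0)=0,\qquad G'(u)=\tfrac12\sum_{m\in J}w_m\mathbb EQ_m(\theta^u)\ge0,\qquad\mathbb EF(\theta^u)=F(\theta^0).$$

Let $u\ge1/2$. Since $\ln y\le y-1$, the expected change in the summand of $\Phi$ for an arm $m\in J$ is at most
$$\beta_m\Big[-2uw_m+\mathbb E\ln\frac{\beta_m+Q_m(\theta^u)}{\beta_m+Q_m(\theta^0)}\Big]\le w_m\mathbb EQ_m(\theta^u)-\beta_m.$$
The summands for $J'$ increase by at most $\ell\beta(J')/8\le\gamma/(4\ell)$ in total. The minimality of $\theta^0$ therefore gives
$$0\le\mathbb E\Phi(\theta^u)-\Phi(\theta^0)\le\ell^2G(u)+2G'(u)-2\gamma/\ell.$$
Integrating over $u\in[1/2,1]$ yields $(\ell^2/2+2)G(1)\ge\gamma/\ell$. From now on let $\theta=\theta^1$. We have shown that
$$\mathbb Ef(\theta)\ge f(\theta^0)+\gamma/\ell^3.\tag{16}$$

**Step 3: what the algorithm learns.** Run any algorithm for $\tau'=\lfloor\tau/\ell^{16}\rfloor$ slots, and let $\bar R$ be its regret averaged over $\theta$. Put $\eta=1/(8\ell^3)$. For $m\in J$, call the first $k_m=\lfloor\tau b_m/\ell^8\rfloor$ rewards of arm $m$ its *prefix*. Call the pair formed by $\theta_m$ and the remaining rewards its *tail*.

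Let $\mathcal G$ be generated by all internal randomness, all resources, the prefixes, and the reward sequences of the arms outside $J$. Given $\mathcal G$, the tails are independent. Let $\mathcal S\subseteq J$ be the set of arms that the algorithm reads beyond their prefix. Let $\mathcal F$ be generated by $\mathcal G$, $\mathcal S$ and the tails of the arms in $\mathcal S$. The whole run is $\mathcal F$-measurable. We use two facts.

- The event $\{\mathcal S=S\}$ is determined by $\mathcal G$ and the tails in $S$. Hence $\bar\theta_m=\mathbb E[\theta_m\mid\mathcal G]$ for $m\in J\setminus\mathcal S$.
- The event $\{m\in\mathcal S\}$ is decided before the tail of arm $m$ is read. Hence it is independent of $\theta_m$ given $\mathcal G$.

Let $\mathcal E\in\mathcal G$ be the event that the following hold for every $m\in J$:

1. On the prefix, the log-likelihood ratios of $\theta_m=\pm1$ against $\theta_m=0$ have absolute value at most $\eta$.
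2. We have $\sum_{t\le\tau'}\min\{n_m^*,D_{t,m}\}\le k_m/2$.

For the first condition, note that $k_m\varepsilon_m^2/\sigma^2\le\ell^{-8}$. So both ratios are bounded in absolute value by $\frac32\ell^{-8}+\ell^{-4}|X|$, with $X$ standard normal. This is at most $\eta$ unless $|X|>\sqrt\ell$.

For the second, the summands are independent, lie in $[0,n_m^*]$ and have total mean at most $k_m/12$. By (12), $k_m/2\ge\ell(n_m^*+1)/4$. Chernoff's bound gives failure probability at most $2^{-\ell/4}$. Altogether,
$$\mathbb P[\mathcal E^c]\le M(2e^{-\ell/2}+2^{-\ell/4})\le\eta.$$

On $\mathcal E$, Bayes' rule gives, for $m\in J$,
$$|\mathbb E[\theta_m\mid\mathcal G]|\le\eta,\qquad\mathbb P[\theta_m\ne0\mid\mathcal G]\le2w_m.\tag{17}$$
If $\mathcal E$ holds and $m\in\mathcal S$, then the algorithm saw at least $k_m/2$ more rewards from arm $m$ than $a^*$ would have seen. The resources of slot $t$ are independent of $a_t$, so Markov's inequality gives
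$$\mathbb P[\mathcal E,\ m\in\mathcal S]\le\frac{4\ell^8}{\tau b_m}\sum_{t\le\tau'}\mathbb E|z_m(a_t)|.\tag{18}$$

**Step 4: what the algorithm gains.** Let $\tilde\theta$ equal $\theta$ on $\mathcal S$ and $\theta^0$ elsewhere. On $\mathcal E$, (17) shows that $\bar\theta=(1-\eta)\tilde\theta+\eta\theta'$ for some $\theta'$ in the cube. Hence $f(\bar\theta)\le f(\tilde\theta)+\eta\gamma$.

To bound $f(\tilde\theta)$, first note that lowering coordinate $m$ from $0$ to $-1$ raises $f$ by at most $\varepsilon_ms_m^*$, since $z_m\ge-s_m^*$. For the raised coordinates, we use the identity
$$f(\vartheta)=f(\theta^0)+\Delta_\vartheta(a^0)+\sum_m(\vartheta_m-\theta^0_m)\varepsilon_mz_m(a^0),$$
valid on the whole cube. For $m\in J$, it shows that $Q_m(\theta^0)$ is the sum of the gaps of $a^0$ after raising and after lowering arm $m$ alone. By Lemma 2, raising a set of these arms gives $a^0$ a gap of at most the sum of their $Q_m(\theta^0)$. Therefore
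$$f(\tilde\theta)\le f(\theta^0)+\sum_{m\in\mathcal S}|\theta_m|q_m,\qquad q_m=Q_m(\theta^0)+\varepsilon_m\big(s_m^*+|z_m(a^0)|\big).$$

The definitions of $w_m$ and $J$ give $w_mq_m\le2\ell^3\varepsilon_mb_m$. Using the conditional independence from Step 3, and then (17), (18) and (14),
$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{m\in\mathcal S}|\theta_m|q_m\Big]\le\sum_{m\in J}2w_mq_m\,\mathbb P[\mathcal E,\ m\in\mathcal S]\le\frac{16\ell^{12}}{\tau}\big(\bar R+2\gamma\tau'\big).$$
Outside $\mathcal E$ we use $f\le\gamma$. Combining these bounds with (9) and (16),
$$\bar R\ge\tau'\Big[\frac\gamma{\ell^3}-2\eta\gamma-\frac{16\ell^{12}}\tau\big(\bar R+2\gamma\tau'\big)\Big].$$
Since $\tau'/\tau\le\ell^{-16}$, this gives $\bar R\ge\tau'\gamma/(2\ell^3)\ge\Lambda/\ell^{20}$. ∎

### Proof of Theorem 3

Let $\nu'\in\mathcal N(\nu,\tau,\lambda)$ have optimal profile $a'$. Let $s'_m$, $x'_m$ and $H'$ be its quantities, taken relative to $a'$. Fix $\rho$ and put $y=x_m(\rho)+|z_m(a')|$. By (N1), $x'_m(\rho)\le2y$ and $s'_m(a')\ge(s_m^*-y)/2$. Hence
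$$\frac{x'_m(\rho)}{\sqrt{s'_m(a')+x'_m(\rho)}}\le2\sqrt2\,h_m(y)\le3\big[h_m(x_m(\rho))+h_m(|z_m(a')|)\big].$$
Condition (N1) also increases means and variances by a factor of at most $3/2$. With the triangle inequality for standard deviations, we obtain $H'(\rho)\le3(H(\rho)+H(a'))$.

Let $T'=\lfloor\tau\rfloor$. By (N3), $T'\Delta(\rho)\le\ell(T'\Delta_{\nu'}(\rho)+\lambda)$ and $T'\Delta(a')\le\ell\lambda$. So (3) gives
$$\sqrt{T'}H'(\rho)\le6\Lambda+6\sqrt{\ell\Lambda\lambda}+\sqrt{9\ell\Lambda T'\Delta_{\nu'}(\rho)}.$$
By (4), $\Lambda_{T'}(\nu')\le C\ell(\Lambda+\sqrt{\Lambda\lambda})$. Now apply Theorem 1 to $\nu'$, whose burn-in quantity is at most $2B$. ∎

### Proof of Corollary 1

Part 1 follows from Theorem 1 and (2).

For part 2, let $\bar r=\frac12\mathbb E_\rho\sum_mr_m\le K$. Then $H_R\le\sigma\sqrt{2M\bar r}$ and $H_D\le\mu_{\max}\sqrt{K\bar r}$. Lemma 3 gives $\Delta(\rho)\ge\Delta_{\min}\bar r$. Hence $\Lambda\le(4\sigma^2M+2\mu_{\max}^2K)/\Delta_{\min}$.

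For part 3, monotonicity of the hazard rate gives
$$1-P_{m,j}\le\sum_{i\le j}\frac{p_{m,i}}{P_{m,i}}\le\frac{jp_{m,j}}{P_{m,j}}$$
whenever $P_{m,j}>0$. So the indicator of $\{D_m\ge j\}$ has variance at most $jp_{m,j}$.

Consider an arm whose load changes, and let $u_m=\max\{n_m(a),n_m^*\}$. The variable $|Y_m(a)|$ is a sum of such indicators. Bound the standard deviation of the last one by $1/2$. Apply Cauchy–Schwarz to the others, with weights $|n_m(a)-j|$. This yields
$$\omega_m(a)\le\tfrac12+\sqrt{u_m\ln(eK)\,\kappa_m(a)}.$$
At most $\min\{M,2K\}$ arms change load, and $\sum_mu_m\le2K$. By Cauchy–Schwarz, Lemma 3 and Jensen's inequality,
$$H_D(\rho)\le\mu_{\max}\min\{M,K\}+\sqrt{2\mu_{\max}K\ln(eK)\,\Delta(\rho)}.$$
Now (2) and (4) give
$$\Lambda\le2\big(\sigma\sqrt{2MK}+\mu_{\max}\min\{M,K\}\big)\sqrt T+8\mu_{\max}K\ln(eK).$$
Apply Theorem 1, and absorb the last term into $CL^3B$. ∎
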